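# How Many GLM Fits Does It Take to Learn a Single Index Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the link of a single index model is known, its weights are found by one convex program, an $\ell_1$-penalized generalized linear model (GLM) fit. We ask how many such fits, in how many rounds, are needed to reach excess risk $\varepsilon$ when the link is unknown. For every fixed number of rounds the answer is $\exp(\Theta(1/\sqrt\varepsilon))$, the cost of trying every link in a net. Fully iterative use of the same program needs only $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ fits. A learner that makes polynomially many fits needs $\tilde\Omega(\varepsilon^{-1/7})$ rounds. The lower bounds use a correctly specified model with one relevant feature, to which every fit made by the learner gives weight exactly zero.

## 1 Introduction

In a single index model (SIM), $\mathbb E[y\mid x]=g_\star(w_\star^\top x)$, where the weights $w_\star$ and the monotone link $g_\star$ are both unknown. Ganti, Rao, Willett and Nowak [1] study the sparse case. Their starting point for a given link $g=\Phi'$ is the calibrated program

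$$\min_w\ \mathbb E\big[\Phi(w^\top x)-y\,w^\top x\big]+\lambda\|w\|_1. \tag{1}$$

Sparse logistic regression is one instance of it.

They compare two ways of dealing with an unknown link. SILO chooses the weights once and fits a link afterwards, while iSILO and ciSILO alternate between the two. Iteration wins in their experiments. Their theory assumes Gaussian features and gives the iterative methods no better a bound than SILO.

This suggests a question. Could one avoid the alternation by solving (1) for a rich list of links in parallel and combining the results? If one pass is too few, would two or three be enough? We answer this for arbitrary designs.

1. We prove that a learner using $r$ rounds must solve $\exp(\Omega(\varepsilon^{-1/2}r^{-7/2}))$ instances of (1). This holds even if it is told the joint law of the label and of every feature that its fits select.
2. We show that a net of links attains $\exp(O(\varepsilon^{-1/2}))$ in one round, so the exponent is sharp for each fixed $r$.
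3. We give an iterative algorithm, CutFit, that needs $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ fits, whatever the dimension and the size of the features.

Section 2 describes the model and the algorithms. Section 3 states the theorems and sketches their proofs. Section 4 treats the standard links, and Section 5 concludes. Complete proofs are in the appendix.

### 1.1 Related work

For Gaussian features, a fit with the wrong link still finds the right direction [4, 5]. For general designs, the Isotron and its descendants [2, 3, 8, 9, 10] alternate between calibration and a linear update. Bateni et al. [11] show by a fixed-point argument that one index can compete with all GLMs at once.

The closest negative results are those of Long and Servedio [6] and of Diakonikolas, Gouleakis and Tzamos [7]. Given one convex loss, they construct a noisy halfspace on which its minimizer fails. We defeat exponentially many losses together, chosen over many rounds and combined in any way. Dagan and Feldman [12] show that statistical query algorithms need interaction, but for problems that one convex fit solves. A failure of single-shot moment methods for multi-index models appears in [13]. We know of no earlier lower bound on the number of GLM fits.

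Several ingredients below are borrowed. Revealing one random secret per round follows Nemirovski [14], and steering a convex fit by specially placed points follows [6]. CutFit is a centre of gravity method in the sense of Levin and Newman. Its cut comes from the Legendre duality used in [8, 9]. Laplace priors on multiscale coefficients are familiar from Bayesian nonparametrics [17].

## 2 Statistical model and proposed algorithms

Let $\mathcal G$ be the set of nondecreasing 1-Lipschitz functions that equal $0$ on $(-\infty,-2]$ and $1$ on $[2,\infty)$. We assume:

- **A1.** $y\in[0,1]$, and $x\in\mathbb R^d$ is bounded, with no particular bound.
- **A2.** $\mathbb E[y\mid x]=g_\star(w_\star^\top x)$ and $\|w_\star\|_1\le1$.
- **A3.** $g_\star\in\mathcal G$.

If $|w_\star^\top x|\le 1$, any monotone 1-Lipschitz link can be extended to satisfy A3. The excess risk of a predictor $h$ is $\mathcal E(h)=\mathbb E(h(x)-g_\star(w_\star^\top x))^2$.

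A *link* is any continuous distribution function on $\mathbb R$. A *fit* is an instance of (1) with a link $g$ and a penalty $\lambda\ge\lambda_0$. The floor $\lambda_0\in(0,\varepsilon/8]$ is fixed in advance and may be arbitrarily small. The objective is coercive, so minimizers exist.

An *$r$-round learner* submits a batch of fits in each of $r$ rounds. After each round it receives all their minimizers. It also receives the joint law of $y$ and of all features that have had nonzero weight in some minimizer so far. It may randomize, compute without limit, and output any predictor.

Let $M_r(\varepsilon)$ be the least total number of fits with which such a learner achieves $\mathcal E\le\varepsilon$, with probability at least $1/2$, on every distribution satisfying A1–A3.

### 2.1 NetFit: one round

For $g\in\mathcal G$ put $\Phi_g(p)=\int_{-\infty}^p g$. NetFit takes a smallest set of links in $\mathcal G$ whose potentials $\Phi_g$ form an $\varepsilon/8$-net in the supremum norm. It fits each with $\lambda=\varepsilon/8$. As in SILO, it then finds the best monotone 1-Lipschitz function of each fitted score. It returns the one with least squared error.

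### 2.2 CutFit: cutting planes in the space of links

Let $\mathcal C$ be the set of convex 3-Lipschitz functions on $[0,1]$ that vanish at $0$. Each $f\in\mathcal C$ defines a link by

$$\Psi_f(a)=\tfrac12a^2+f(a),\qquad g_f(p)=\arg\max_{a\in[0,1]}\{ap-\Psi_f(a)\}.$$

Put $\eta=\varepsilon/16$ and $J=\lceil\log_2(8/\eta)\rceil$. Let $\mathcal S$ be the span of $a\mapsto a$ and the tents of height one on the dyadic intervals of length $2^{-l}$, $0\le l<J$. The prior $\pi$ on $\mathcal S$ has independent Laplace coefficients. Their scale is $\eta/(2(J+1)^2)$ for tents with $l>J/2$, and $1$ for the rest.

**Algorithm 1 (CutFit).** Start with $K=\mathcal S$ and repeat the following $T$ times.

1. Let $\bar f$ be the mean of $\pi$ conditioned on $K$.
2. If $\operatorname{dist}_\infty(\bar f,\mathcal C)>\eta$, intersect $K$ with a halfspace through $\bar f$ that contains $\{f\in\mathcal S:\operatorname{dist}_\infty(f,\mathcal C)\le\eta\}$. Skip steps 3 and 4.
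3. Otherwise take $f\in\mathcal C$ within $\eta$ of $\bar f$, and fit $g_f$ with $\lambda=\varepsilon/8$ to get $w$. Put $P=g_f(w^\top x)$ and $z=\mathbb E[y\mid w^\top x]$.
4. With $\Gamma(\phi)=\mathbb E\phi(P)-\mathbb E\phi(z)$, intersect $K$ with $\{\phi:\Gamma(\phi)\ge\Gamma(\bar f)\}$.

Return the predictor $g_f(w^\top x)$ with least squared error.

**Remarks.** We count fits and work with population quantities throughout. Thus the lower bound is not caused by sampling error.

## 3 Theoretical analysis

Throughout, $\varepsilon\in(0,1/2)$, and $c,C$ are positive absolute constants.

**Theorem 1.** *Under A1–A3, NetFit has excess risk at most $\varepsilon$ and makes at most $\exp(C/\sqrt\varepsilon)$ fits. CutFit with $T=\lceil C\varepsilon^{-1/2}\log^2(1/\varepsilon)\rceil$ also has excess risk at most $\varepsilon$.*

**Proof sketch.** The first claim follows from the entropy of convex functions. For the second, a fit with large risk makes $\Gamma$ separate the queried link from the true one by a margin. Each cut removes a constant fraction of the remaining prior mass. It keeps a neighbourhood of the true link, whose mass is $\exp(-\tilde O(\varepsilon^{-1/2}))$.

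Our main result is the lower bound.

**Theorem 2.** *For every $\lambda_0$ and every $1\le r\le c\,\varepsilon^{-1/7}$,*

$$M_r(\varepsilon)\ \ge\ \exp\!\big(c\,\varepsilon^{-1/2}r^{-7/2}\big).$$

*The hard distributions have a 1-sparse $w_\star$ and $d\le C\sqrt{r/\varepsilon}$. The bound remains true if the learner may also use $g(p)=p$, that is, the Lasso.*

**Proof sketch.** The true link has plateaus at secret heights, divided into $r$ batches. A set of public features confines the residual of any fit to a known subspace. Fitted probabilities are nonnegative, and this cuts the subspace down to a polytope of "moves".

A move of stage $t$ spreads fitted values apart at selected heights and contracts them elsewhere. This lowers the dual objective unless the link has plateaus at those heights. Earlier stages are slightly more profitable than later ones. So if the link lacks the plateaus of batch $t$, no later stage is used, and the features that encode later batches stay unselected.

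The moves are scaled to cancel the gradient of the relevant feature, which therefore stays unselected too. The learner uncovers only one batch per round, unless it guesses a batch in advance.

**Corollary 3.** *For each fixed $r$, $\log M_r(\varepsilon)=\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$. With $\mathrm{poly}(1/\varepsilon)$ fits, $\Omega(\varepsilon^{-1/7}\log^{-2/7}(1/\varepsilon))$ rounds are necessary and $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ are sufficient.*

**The floor $\lambda_0$.** Neither the bound nor the dimension depends on $\lambda_0$. The size of the irrelevant features does: in Appendix C they are bounded by $\mathrm{poly}(1/(\varepsilon\lambda_0))$.

**Comparison with existing results.** With Gaussian features, one convex program followed by a link fit is enough [1, 4, 5]. Without a design assumption, no bounded number of rounds improves the exponent of exhaustive search. Theorem 2 concerns learners that reach the data through solutions of (1), and it is not a bound on running time. Methods such as iSILO, which read gradients at other points, lie outside this model.

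## 4 One distribution that defeats the standard links

**Corollary 4.** *For each $\lambda_0\in(0,1]$ there is a distribution satisfying A1–A3, with fewer than 200 features and a 1-sparse $w_\star$, with the following property. For every $\lambda\ge\lambda_0$, the relevant feature has weight zero in the Lasso and in the fit for every link with a log-concave density. Every function of the features selected by all these fits has excess risk at least an absolute constant.*

This covers the logistic, probit and complementary log-log links simultaneously.

*Proof.* Use Appendices C and D with $r=k=1$, which gives 159 features. Let $u$ be the quantile function of a log-concave link $g$. Then $g'\circ u$ is concave and nonnegative, so it varies by a factor of at most 3 on $[1/4,3/4]$. In the notation of Appendix C.2, $\nu_{1b}\le3/48<1/8$ for every $b$, so $g$ misses every secret. Apply Lemma 4 and Appendix D. The selected features are constant on the atom $O$, which forces excess risk at least $9\mu(O)/64\ge\kappa/2$. ∎

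## 5 Conclusions

Iteration reduces the number of GLM fits needed to learn a SIM from $\exp(\Theta(\varepsilon^{-1/2}))$ to $\tilde O(\varepsilon^{-1/2})$. Any polynomial number of fits requires polynomially many rounds. We have not determined the exponent of the number of rounds, which lies between $1/7$ and $1/2$. Apart from the identity, queried links with values outside $[0,1]$ also remain open.

## References

1. R. Ganti, N. Rao, R. Willett, R. Nowak. Learning single index models in high dimensions. arXiv:1506.08910.
2. A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. COLT 2009.
3. S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NIPS 2011.
4. K.-C. Li, N. Duan. Regression analysis under link violation. Ann. Statist., 1989.
5. Y. Plan, R. Vershynin. The generalized Lasso with non-linear observations. IEEE Trans. Inf. Theory, 2016.
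6. P. Long, R. Servedio. Random classification noise defeats all convex potential boosters. Machine Learning, 2010.
7. I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.
8. P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. arXiv:2210.08649.
9. A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.
10. L. Hu, K. Tian, C. Yang. Omnipredicting single-index models with multi-index models. arXiv:2411.13083.
11. M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, S. Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625.
12. Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC 2020.
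13. I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.
14. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
15. E. Bronshtein. ε-entropy of convex sets and functions. Siberian Math. J., 1976.
16. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
17. S. Agapiou, M. Dashti, T. Helin. Rates of contraction of posterior distributions based on p-exponential priors. Bernoulli, 2021.

## A Preliminaries

We use two published results.

- **Entropy [15].** Convex functions on a fixed interval, with fixed bounds on their values and Lipschitz constants, have $\eta$-covering number $\exp(O(\eta^{-1/2}))$ in the supremum norm.
- **Grünbaum's inequality [16].** Under a log-concave density, every halfspace containing the mean has probability at least $1/e$.

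For a weight vector $w$, call $\nabla_i=\mathbb E[(g(w^\top x)-y)x_i]$ the *gradient* of feature $i$.

**Lemma 1.** *A minimizer $w$ of (1) satisfies $|\nabla_i|\le\lambda$ for all $i$, and $\sum_iw_i\nabla_i\le0$. Suppose instead that $w$ minimizes (1) among vectors supported on a set $S$, and that $|\nabla_i|<\lambda$ for all $i\notin S$. Then the full and restricted programs have the same minimizers.*

*Proof.* The first claim is the optimality condition. For the second, convexity shows that the objective at any $v$ exceeds that at $w$ by at least $\sum_{i\notin S}(\lambda-|\nabla_i|)|v_i|$. ∎

## B Proof of Theorem 1

Write $p_\star=w_\star^\top x$ and $P_\star=g_\star(p_\star)$.

**NetFit.** The potentials are determined by their values on $[-2,2]$, so the entropy bound gives the number of fits. Let $w$ be the fit whose potential is within $\varepsilon/8$ of $\Phi_{g_\star}$. Let $L$ be the unpenalized loss of $g_\star$. Optimality of $w$ gives $L(w)-L(w_\star)\le\varepsilon/4+\lambda=3\varepsilon/8$. Since $g_\star$ is monotone and 1-Lipschitz,

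$$L(w)-L(w_\star)=\mathbb E\int_{p_\star}^{w^\top x}(g_\star(p)-P_\star)\,dp\ \ge\ \tfrac12\mathbb E\big(g_\star(w^\top x)-P_\star\big)^2.$$

Hence the best link for this score has excess risk at most $3\varepsilon/4$.

**CutFit.** Strong convexity of $\Psi_f$ gives, for all $a\in[0,1]$ and $p\in\mathbb R$,

$$\Psi_f(a)\ge\Psi_f(g_f(p))+p\,(a-g_f(p))+\tfrac12(a-g_f(p))^2. \tag{2}$$

Let $u_\star$ be the quantile function of $g_\star$. Then $f_\star(a)=\int_0^a(u_\star(s)-s)\,ds$ lies in $\mathcal C$, and $g_{f_\star}=g_\star$.

**Lemma 2.** *In step 4, $\Gamma(f_\star-f)\ge\frac12\mathbb E(P-P_\star)^2-\lambda$.*

*Proof.* Put $p=w^\top x$. Lemma 1 gives $\mathbb E\,p_\star(P-P_\star)\ge-\lambda$ and $\mathbb E\,p(z-P)=\mathbb E\,p(y-P)\ge0$.

Since $z=\mathbb E[P_\star\mid p]$, Jensen's inequality gives $\mathbb E\Psi_{f_\star}(P_\star)\ge\mathbb E\Psi_{f_\star}(z)$. So (2), applied to $f_\star$ at $(P,p_\star)$, yields $\Gamma(\Psi_{f_\star})\ge\frac12\mathbb E(P-P_\star)^2-\lambda$. Applied to $f$ at $(z,p)$, it yields $\Gamma(\Psi_f)\le0$. Subtract. ∎

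Let $\mathcal B=\{\phi\in\mathcal S:\|\phi-f_\star\|_\infty\le\eta\}$. Suppose that no fit has excess risk at most $\varepsilon$. Since $|\Gamma(\phi)|\le2\|\phi\|_\infty$, every $\phi\in\mathcal B$ satisfies

$$\Gamma(\phi-\bar f)\ge\varepsilon/2-\varepsilon/8-4\eta>0.$$

Thus both kinds of cut are halfspaces through $\bar f$ that contain $\mathcal B$. Grünbaum's inequality gives $\pi(\mathcal B)\le(1-1/e)^T$.

We now bound $\pi(\mathcal B)$ from below. A tent coefficient of $f_\star$ at level $l$ is, in absolute value, at most $2^{-l}/4$ times the increase of slope on its interval. So the coefficients at level $l$ have absolute sum at most $2\cdot2^{-l}$, and truncation at level $J$ costs at most $\eta/2$. It suffices that all $2^J$ coefficients lie within $\eta'=\eta/(2(J+1))$ of those of $f_\star$.

There are at most $2^{J/2+1}$ coefficients of scale 1, and each does so with probability at least $e^{-4}\eta'$. The others have scale $\eta'/(J+1)$. They all lie within $\eta'$ of zero with probability at least $1-2^Je^{-J-1}\ge1/2$. Moving the centre to the coefficients of $f_\star$ multiplies this by at least $\exp(-4\cdot2^{-J/2}(J+1)/\eta')$.

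Hence $\log(1/\pi(\mathcal B))=O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$. This is a contradiction when $C$ is large. ∎

## C Proof of Theorem 2

### C.1 The distribution

Fix integers $r,k\ge1$, and put

$$q=48r^2,\quad Q=kq,\quad \rho=\frac1{2rk},\quad \sigma=\frac1{128Q^2},\quad \kappa=\frac\sigma{8r},$$

$$\gamma=\frac{\lambda_0}{1000Q^2},\quad \tau=\frac{\gamma\sigma}{8kr^2},\quad \kappa'=\frac{7\kappa}4-\frac{k\tau}8\ge\frac{13\kappa}8,\quad a_t=\sigma\Big(2-\frac tr\Big).$$

Cut $[1/4,3/4]$ into $Q$ equal intervals $I_{jb}$, $j\in[k]$, $b\in[q]$, with midpoints $\ell_{jb}$. The sample space $\Omega$ has the following atoms, and $y$ is Bernoulli with the stated mean.

| Atom | Mass $\mu$ of each | Mean $m$ |
|---|---|---|
| $C^-_{jb},\ C^+_{jb}$ | $1/(8Q)$ | $\ell_{jb}$ |
| $A^-,\ A^+$ | $1/8$ | $1/8,\ 7/8$ |
| $Z_{tjb}$, for $t\in[r]$, $j\in[k]$, $0\le b\le q$ | $8\tau$ | $0$ |
| $Z_0,\ Z_\infty$ | $8k\tau$ | $1/8,\ 0$ |
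| $O$ | $64\kappa'/21$ | $1/2$ |
| $F$ | the rest, at least $1/4$ | $0$ |

We call the $Z$ atoms *walls*. Write $\delta_\omega$ for the unit vectors of $\mathbb R^\Omega$ and $\langle\cdot,\cdot\rangle$ for the unweighted inner product. Put

$$U=\delta_{A^+}-\delta_{A^-},\qquad E_{jb}=\delta_{C^+_{jb}}-\delta_{C^-_{jb}}-\rho U,\qquad E_{j0}=0.$$

For $t\in[r]$ and $\beta\in\{0,\dots,q\}^k$, the *moves* are

$$D_{t,\beta}=\kappa U+a_t\sum_jE_{j\beta_j}+\tau\sum_j\big(\delta_{Z_{tj\beta_j}}-\delta_{Z_0}\big),$$

$$D_\infty=\kappa U+\gamma\big(\delta_F-\delta_{A^-}+U/14\big)+k\tau\big(\delta_{Z_\infty}-\delta_{Z_0}\big).$$

Let $N$ be their span, and let $\Pi$ be the orthogonal projection onto $N^\perp$.

The *secrets* are $b^1,\dots,b^r\in[q]^k$ and $\iota\in[4]$. Call $\ell_{jb}$ a secret height if $b=b^t_j$ for some $t$. Call a wall $Z_{tjb}$ *wrong* if $b\notin\{0,b^t_j\}$. On $O$ we draw four independent uniform signs $\xi_1,\dots,\xi_4$, given which the mean of $y$ is $1/2+3\xi_\iota/8$.

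There are three kinds of feature.

- **Public features.** For each atom $\omega$, the function $\dfrac{8Q}{\gamma\mu(\omega)}\Pi\delta_\omega$.
- **Keys.** For each $t\in[r]$, key $t$ equals $1/\tau$ on the wrong walls of stage $t$, and $0$ elsewhere.
- **Four candidates.** Candidate $i$ equals $7\xi_i/8$ on $O$. For $i\ne\iota$ it vanishes elsewhere. Candidate $\iota$, written $x_\star$, equals the following function $\bar x$ elsewhere.

Put $\bar x(O)=0$ and $\bar x(A^+)=7/8$. Put $\bar x=m-1$ on $A^-$, on $F$ and on the walls. Finally put

$$\bar x(C^-_{jb})=\ell_{jb}-1+\tfrac{7\rho}4\,\#\{\text{secret heights below }\ell_{jb}\},$$

$$\bar x(C^+_{jb})=\bar x(C^-_{jb})+\tfrac{7\rho}4\,\mathbf 1\{\ell_{jb}\text{ is secret}\}.$$

The difference $x_\star-\mathbb E[y\mid x]$ equals $-1$ at means $0$ and $1/8$. It increases through the $C$ atoms to at most $-1/8$, and equals $0$ at mean $7/8$. So $\mathbb E[y\mid x]$ is a nondecreasing 1-Lipschitz function of $x_\star\in[-1,1]$, and A1–A3 hold.

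Note that $\langle E_{jb},\bar x\rangle$ is $0$ at secret heights and $-7\rho/4$ at the others. Also,

$$\langle D_{t,\beta},\bar x\rangle=\kappa'+a_t\sum_j\langle E_{j\beta_j},\bar x\rangle,\qquad \langle D_\infty,\bar x\rangle=\kappa'. \tag{3}$$

### C.2 A link that misses a secret

Let $g$ be a link with quantile function $u$. Let $\nu_{jb}$ be the increase of $u$ across $I_{jb}$, divided by $u(3/4)-u(1/4)>0$. These numbers sum to one. Say that $g$ *misses* $b\in[q]^k$ if

$$\sum_j\min(\rho,\nu_{jb_j})\le\frac{k\rho}{4r}.$$

**Lemma 3.** *A fixed link misses a uniformly random $b$ with probability at least $1-2^{-k/(4r)}$.*

*Proof.* The variables $\min(1,\nu_{jb_j}/\rho)$ are independent and lie in $[0,1]$. Their means sum to at most $1/(q\rho)=k/(24r)$. By Chernoff's bound, their sum exceeds $k/(4r)$ with probability at most $(e/6)^{k/(4r)}$. ∎

**Lemma 4.** *Suppose $g$ misses $b^t$ and $\lambda\ge\lambda_0$. Then (1) has the same minimizers as its restriction to the public features and keys $1,\dots,t$.*

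*Proof.* Take a minimizer of the restricted program. Let $p\in\mathbb R^\Omega$ be its score, and put $P=g(p)$ and $R=\mu\cdot(P-m)$. The gradients of the non-public features are

$$\nabla_{\text{key }s}=8\sum_{\text{wrong }Z_{sjb}}P(Z_{sjb}),\qquad \nabla_{x_\star}=\langle R,\bar x\rangle-\kappa', \tag{4}$$

and $0$ for the other candidates. By Lemma 1, it suffices to show that the excluded features have gradients smaller than $\lambda$ in absolute value. These never exceed $8Q$, so assume $\lambda\le8Q$.

*Step 1: the residual is nearly a convex combination of moves.* The public gradients are at most $\lambda$ in absolute value, so $|\Pi R|\le\gamma\mu$ at each atom. With $n=R-\Pi R\in N$, this says

$$|P-m-n/\mu|\le\gamma. \tag{5}$$

Write $n$ as a combination of moves. Let $\theta_\infty$ be the coefficient of $D_\infty$. Let $\alpha_{sjb}$ be the total coefficient of the moves $D_{s,\beta}$ with $\beta_j=b$. Then $\theta_s=\sum_b\alpha_{sjb}$ does not depend on $j$. Put $\theta_0=1-\theta_\infty-\sum_{s=1}^r\theta_s$.

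By (5), the values of $8P$ at $Z_{sjb}$, $Z_0$ and $Z_\infty$ are within $8\gamma$ of $\alpha_{sjb}$, $\theta_0$ and $\theta_\infty$. Since $P\ge0$, each of these coefficients is at least $-8\gamma$. For fixed $j$ there are at most $4Q^2$ of them, and they sum to one. Hence

$$|\theta_0|+|\theta_\infty|+\sum_{s,b}|\alpha_{sjb}|\le1+64Q^2\gamma\le\tfrac32. \tag{6}$$

*Step 2: the order of the scores.* From (5) and (6):

- $P<1/4$ on every wall, and $P(F)\le7\gamma$.
- $|n(A^\pm)|\le2\sigma+2\gamma$, so $P(A^-)<1/4$ and $P(A^+)>3/4$.
- $|P(C^\pm_{jb})-\ell_{jb}|\le24\sigma Q+\gamma<1/(4Q)$, so both values lie in the interior of $I_{jb}$.

Put $V=p(A^+)-p(A^-)$ and $H=p(A^+)-p(F)$. By monotonicity of $g$, both are positive, and every wall has score below $p(A^+)$. Also $V\ge u(3/4)-u(1/4)$, so

$$p(C^+_{jb})-p(C^-_{jb})\le\nu_{jb}V. \tag{7}$$

Let $\zeta=64Q\gamma$. A wall whose coefficient exceeds $\zeta$ has $P>7\gamma$, so its score exceeds $p(F)$. If $\alpha_{sjb}>\zeta$ and $b\ne0$, then

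$$P(C^+_{jb})-P(C^-_{jb})\ge16Q\sigma(\zeta-16r\gamma)-2\gamma>0,$$

and therefore $p(C^+_{jb})>p(C^-_{jb})$.

*Step 3: $\theta_0\le\zeta$, and $\theta_s\le(q+1)\zeta$ for all $s>t$.* For a move $D$, let $W(D)$ be the inner product of $p$ with the part of $D$ off the walls. Let $\bar p(D)$ be the average score of the walls on which $D$ is positive. Include a null move, with $W=0$ and $\bar p=p(Z_0)$. Every move orthogonal to $p$, including the null move, satisfies

$$W(D)+k\tau\,\bar p(D)=k\tau\,p(Z_0). \tag{8}$$

The score is a combination of public features and keys $1,\dots,t$. So (8) holds for $D_\infty$ and for every move of a stage $s>t$. It also holds for $D^\circ=D_{t,\beta}$, where $\beta_j=b^t_j$ if $\nu_{jb^t_j}\le\rho$, and $\beta_j=0$ otherwise. Since $g$ misses $b^t$ and $k\rho=1/(2r)$, inequality (7) gives

$$W(D^\circ)\le\kappa V-a_t\Big(1-\frac1{4r}\Big)\frac V{2r}.$$

Suppose the claim fails. If $\theta_0>\zeta$, let $D'$ be the null move. Otherwise some $s>t$ has $\theta_s>(q+1)\zeta$. In that case choose for each $j$ an index $\beta_j$ with $\alpha_{sj\beta_j}>\zeta$, and let $D'=D_{s,\beta}$. By Step 2, this move has $W(D')\ge\kappa V-a_sV/(2r)$.

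In both cases, the values of $a_t$ and $\kappa$, together with Step 2, give

$$W(D')-W(D^\circ)\ge\frac{\sigma V}{4r^2},\qquad W(D')\ge-\sigma V,\qquad \bar p(D')>p(F).$$

By (8), $W(D')-W(D)\le k\tau H$ for $D=D^\circ$ and for $D=D_\infty$. The first choice gives $V\le4r^2k\tau H/\sigma$. Since $W(D_\infty)=\kappa V+\gamma(15V/14-H)$, the second gives $\gamma H-V\le k\tau H$. Together,

$$\gamma\le k\tau\,(1+4r^2/\sigma)\le5\gamma/8,$$

which is a contradiction.

*Step 4: the excluded gradients.* For $s>t$, (4) and Step 3 give

$$0\le\nabla_{\text{key }s}\le k\theta_s+8k(q+1)\gamma\le144Q^2\gamma<\lambda/4.$$

For $s\le t$, optimality gives $\nabla_{\text{key }s}\le\lambda$. So at every stage, the sum of $|\alpha_{sjb}|$ over the wrong walls is at most $\lambda+8Q\gamma\le2\lambda$. By (3) and (4),

$$\nabla_{x_\star}=-\kappa'\theta_0+\sum_{s,j,b}a_s\alpha_{sjb}\langle E_{jb},\bar x\rangle+\langle\Pi R,\bar x\rangle.$$

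Only wrong walls contribute to the sum, and $|\langle E_{jb},\bar x\rangle|\le1/r$. Therefore $|\nabla_{x_\star}|\le\kappa'\zeta+4\sigma\lambda+\gamma<\lambda/4$. ∎

### C.3 Counting the fits

Consider an $r$-round learner that makes at most $M$ fits. Fix its random coins, and draw the secrets independently and uniformly.

Define a simulated run in which round $t$ is answered using only the public features and keys $1,\dots,t$. Stop this run if it would exceed $M$ fits. Its links in round $t$ depend only on $b^1,\dots,b^{t-1}$. By Lemma 3, with probability at least $1-M2^{-k/(4r)}$, every link of every round $t$ misses $b^t$. On that event the real and simulated runs coincide, by Lemma 4 and induction.

The simulated output does not depend on $\iota$. On $O$ it is a function of the four signs. The four possible targets $1/2+3\xi_i/8$ are at mutual squared $L^2$ distance $9/32$. So for at least three values of $\iota$, the excess risk is at least

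$$\frac9{128}\,\mu(O)=\frac{3\kappa'}{14}>\frac\kappa3.$$

Take $k=\lfloor\varepsilon^{-1/2}r^{-5/2}/3000\rfloor$, so that $\kappa/3\ge\varepsilon$. The learner succeeds with probability at most $1/4+M2^{-k/(4r)}$. Averaging over its coins, success with probability $1/2$ requires $M\ge2^{k/(4r)-2}$.

For $r\le c\,\varepsilon^{-1/7}$ with $c$ small, this is the stated bound. The dimension is $O(rQ)=O(\sqrt{r/\varepsilon})$. It remains to include the Lasso.

## D Including the Lasso

Add atoms $G_1,G_2,G_3$, each with mass $\tau$ taken from $F$, and with means $0,0,1/8$. Add $D_G=2\delta_{G_1}-\delta_{G_2}-\delta_{G_3}$ to the spanning set of $N$.

Let $P^\circ$ be the $L^2(\mu)$ projection of $m$ onto $N^\perp$. It does not depend on the secrets. On the new atoms its residual is a multiple of $D_G$, and it is nonzero because $\langle D_G,m\rangle\ne0$. So the residual has opposite signs at $G_1$ and $G_2$.

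At $G_3$ let the keys vanish and let $x_\star=-7/8$. At $G_1$ and $G_2$, choose the values of each key, and values $x_\star\le-1$, so that their gradients at $P^\circ$ vanish. The opposite signs make this possible. Assumptions A1–A3 still hold, and key $t$ still depends only on $b^t$. Finally, multiply the public features by a large number $\Lambda$, the same for all secrets.

For the identity link, restrict (1) to the public features. The fitted vector $P$ is the $L^2(\mu)$ projection of $m+\Pi R/\mu$ onto $N^\perp$, so $\|P-P^\circ\|_{L^2(\mu)}\le\lambda/\Lambda$. For large $\Lambda$, all other gradients are smaller than $\lambda$ in absolute value. By Lemma 1 the Lasso selects only public features, and its answer reveals no secret.

Now consider a link with values in $[0,1]$. Since $\delta_{G_1}+2\delta_{G_2}\in N^\perp$, we have $P(G_1)+2P(G_2)=O(\lambda/\Lambda)$. Both terms are nonnegative, and $\delta_{G_2}-\delta_{G_3}\in N^\perp$, so the residual on all three new atoms is $O(\lambda/\Lambda)$.

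For large $\Lambda$, this changes the gradients in (4) by an arbitrarily small fraction of $\lambda$. Step 4 has room for that change. So does the case $\lambda>8Q$, since each stage has only $Q-k$ wrong walls. Steps 1–3 are unchanged on the old atoms, because the old moves vanish on the new ones. Thus Lemma 4 and Section C.3 still hold, which completes the proof of Theorem 2. ∎
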